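# A Reweighted Method for Approaching the Optimal Condition Number and Average Coherence of a Sensing Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Shi and Qu proved that repeated reweighting drives the condition number of a sensing matrix to 1. Coherence, however, depends on the column-normalized matrix, which their theorem does not control. We give a randomized reweighted method for every $m\times N$ sensing matrix with full row rank and no zero column. With high probability, the condition number and the average mutual coherence of the normalized matrix both converge to their infima over all invertible weightings. The convergence is geometric, at a rate independent of the entries. When no subspace contains more than its proportional share of the columns, the infima are 1 and the squared Welch bound. Accuracy $\epsilon$ takes $O(1+\log(1/\epsilon)/\log N)$ weightings and $O(Nm^{\omega-1}\log^2(N/\epsilon))+\mathrm{poly}(m,\log(N/\epsilon))$ exact real operations, where $\omega$ is the exponent of matrix multiplication. The best earlier high-accuracy bounds known to us either grow like $N^4$ or depend on the conditioning of the input. The new bound improves on them when $N$ exceeds a fixed, large power of $m\log(1/\epsilon)$.

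**INDEX TERMS** Compressed sensing, condition number, coherence, Forster transform.

## I. INTRODUCTION

In compressed sensing (CS), a sparse vector $x\in\mathbb R^N$ is to be found from
$$Ax=y,\qquad A\in\mathbb R^{m\times N},\quad m\ll N. \tag{1}$$
Recovery is easier when the columns of $A$ are weakly correlated. Even if the hardware fixes $A$, both sides of (1) can be multiplied by an invertible weighting matrix $W$. The columns can also be rescaled, since this preserves the support of the solution.

Shi and Qu [1] studied the iteration
$$A_{n+1}=\big(a_n\|A_n\|_2^2I-A_nA_n^T\big)A_n. \tag{2}$$
Their main theorem states that, for suitable parameters $a_n$, the condition number $\mathcal K(A_n)$ decreases monotonically to 1. Iteration (2) is a scaled Newton–Schulz iteration. Its optimal parameters and its higher-degree versions have been studied in [2]–[5]. For all these iterations the target is the polar factor of $A$.

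The polar factor can have very unequal column norms. Normalizing its columns can then produce a condition number near $\sqrt{N-m+1}$ and an average coherence near 1 (see Section IV). The coherence theorem of [1] accordingly needs assumptions on the effect of normalization.

A weighting that makes the *normalized* matrix perfectly conditioned is called a Forster transform [6]–[8]. Related preconditioners for CS appear in [9]. The best algorithms known to us are of two kinds.

- Dadush and Ramachandran [11], improving on [10], use $O(N^3\log(N/\epsilon))$ iterations regardless of the entries of $A$. This amounts to at least about $N^4m^{\omega-1}\log(1/\epsilon)$ operations [12].
- Jambulapati, Li and Tian [12] use $O\big(Nm^{\omega-1}\log\kappa\,(N\log\kappa/\epsilon)^{o(1)}\big)$ operations. They assume that an exact transform exists whose column scalings have ratio at most $\kappa$. No function of $m$ and $N$ bounds $\kappa$.

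In this paper, we strengthen the main theorem of [1] in three respects, for all matrices with full row rank and no zero column. First, the convergence holds for the normalized matrix, and the limit is the best that any weighting can approach, even when no Forster transform exists. Second, the rate is geometric and independent of the entries. Third, the operation count is nearly linear in $N$ and polylogarithmic in $1/\epsilon$, with no conditioning parameter. The method is randomized and is analyzed in exact real arithmetic. Its cost includes a large polynomial in $m\log(N/\epsilon)$, so the gain over [11] and [12] concerns very long signals.

Each step replaces $A$ by a few weighted columns with the same second moment, and solves that small problem by the algorithm of [11]. Several ingredients come from earlier work. The limit is described by Fujishige's lexicographically optimal base [13], and limits of this type are known for matrix and operator scaling [14], [15]. Our error measure is suggested by box-constrained Newton methods [16], and Lemma 5 refines the monotonicity argument of Hamilton and Moitra [17]. The selection of columns draws on random spans in matroids [18], sensitivity sampling [19], [20], Clarkson's sampling technique [21], balanced sampling [22] and fast Carathéodory reduction [23]. Matching the gradient of a subsample to the full gradient is the idea behind variance reduction [24]. The main new fact is that a subsample of size polylogarithmic in $N$ contracts the error from every starting point and at every accuracy.

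Section II fixes the notation and identifies the optimal limit. Section III presents the method and the theorems. Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

## II. PRELIMINARIES

Throughout, $A$ has rank $m\ge2$ and no zero column. We write $\bar M$ for a matrix $M$ with its columns normalized. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm and the trace norm, and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The orthogonal projector onto a subspace $E$ is $\Pi_E$. If vectors $u_i$ carry weights $p_i$, then $p(E)=\sum_{u_i\in E}p_i$.

An operation is an exact real arithmetic operation, a comparison, a square root or a uniform random draw. We assume that $m\times m$ matrices are multiplied in $O(m^\omega)$ operations. Taking $\omega=3$ gives classical multiplication.

**Definition 1:** For $M\in\mathbb R^{m\times N}$ of rank $m$ with no zero column, let $\Lambda(M)=(\Lambda_1\ge\dots\ge\Lambda_m)$ be the eigenvalues of $\bar M\bar M^T$, and let $u_i$ be the columns of $\bar M$. The normalized condition number and the average mutual coherence are
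$$\mathcal K(\bar M)=\sqrt{\frac{\Lambda_1}{\Lambda_m}},\qquad \bar\mu(M)=\frac{\sum_{i\ne j}(u_i^Tu_j)^2}{N(N-1)}=\frac{\|\Lambda\|^2-N}{N(N-1)}. \tag{3}$$

**Lemma 1 ([13]):** Let nonzero vectors $u_i$ span $\mathbb R^m$, and let $c_i>0$. There are subspaces $\{0\}=E_0\subsetneq\dots\subsetneq E_r=\mathbb R^m$ and numbers $0<h_1<\dots<h_r$ with the following property. The weights defined by $p_i=h_jc_i$ for $u_i\in E_j\setminus E_{j-1}$ satisfy
$$p(E)\le\dim E\ \text{ for every subspace }E,\qquad p(E_j)=\dim E_j\ \text{ for every }j. \tag{4}$$

We call $p$ the *principal weights* for $c$. They minimize $\sum p_i^2/c_i$ over the base polytope of the matroid of the $u_i$, so they depend only on $c$ and on the linear dependencies. The decomposition algorithm of [13], with strongly polynomial submodular minimization [25], computes them in a number of operations polynomial in the number of vectors.

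From now on, $p$, $E_j$ and $h_j$ refer to the columns of $A$ with all $c_i=1$. After a weighting $W$, the numbers $p_i$ and $h_j$ are unchanged, and we write $E_j$ for $WE_j$. By (4), $\sum p_i=m$ and $1/N\le p_i\le1$.

**Definition 2:** Let $\Lambda^*\in\mathbb R^m$ list $1/h_j$ exactly $\dim E_j-\dim E_{j-1}$ times, for $j=1,\dots,r$. Let $\mathcal K_*$ and $\bar\mu_*$ be the values of (3) at $\Lambda=\Lambda^*$.

**Lemma 2:** For every invertible $W$, the vector $\Lambda(WA)$ majorizes $\Lambda^*$. Hence $\mathcal K(\overline{WA})\ge\mathcal K_*$ and $\bar\mu(WA)\ge\bar\mu_*$. Moreover, $\mathcal K_*=1$ if and only if
$$\text{every subspace }E\text{ contains at most }(N/m)\dim E\text{ columns of }A. \tag{5}$$

The proof is in Appendix A. Condition (5) holds, for example, when any $m$ columns are independent.

**Lemma 3 ([11, Theorems 1.3 and 2.4]):** Let $u_1,\dots,u_k$ span $\mathbb R^m$. Let $\tilde p_i>0$ sum to $m$ and satisfy $\tilde p(E)\le\dim E$ for all $E$. For $0<\theta<1$, one can find in $\mathrm{poly}(k,\log(1/\theta))$ operations numbers $z_i>0$ such that
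$$\ell_i=z_i\,u_i^T\Big(\sum_jz_ju_ju_j^T\Big)^{-1}u_i\qquad\text{satisfy}\qquad\|\ell-\tilde p\|_1\le\theta .$$

## III. THE REWEIGHTED METHOD AND ITS CONVERGENCE

Choose a rate $0<\lambda\le1/2$ and a failure probability $0<\delta\le1/2$. Put
$$\eta=\frac{\lambda}{2400m^2},\qquad A_0=\bar A,\qquad y_0=y.$$
Before the iteration starts, compute rough estimates of $p$ by Lemma 6, with failure probability $\delta/2$. For $n=0,1,\dots$, let $u_i$ be the columns of $A_n$ and perform the following step.

1. Compute sparse multipliers $\xi_i\ge0$ with $\sum\xi_iu_iu_i^T=A_nA_n^T$ by Lemma 8, with accuracy $\eta$ and failure probability $\delta/(2(n+1)(n+2))$. Keep the columns with $\xi_i>0$. They span $\mathbb R^m$.
2. Compute the principal weights $\tilde p$ of the kept columns for $c=\xi$.
3. Apply Lemma 3 to the kept columns and $\tilde p$, with $\theta=\lambda^{n+1}/2$, to obtain $z$.
4. Use a Cholesky factorization to find $L_n$ with $L_n^TL_n=(\sum z_iu_iu_i^T)^{-1}$, and set
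$$A_{n+1}=\overline{L_nA_n},\qquad y_{n+1}=L_ny_n. \tag{6}$$

Thus $A_n=W_nAD_n$ and $y_n=W_ny$, with $W_n$ invertible and $D_n$ positive diagonal. The model $A_nx'=y_n$ is equivalent to (1) through $x=D_nx'$, and every $A_n$ has unit columns.

**Theorem 1:** Let $A\in\mathbb R^{m\times N}$ have rank $m\ge 2$ and no zero column, and put $\varepsilon_n=6mN\lambda^{n/2}$. With probability at least $1-\delta$, the sequence (6) satisfies
$$\|\Lambda(A_n)-\Lambda^*\|_1\le\varepsilon_n\qquad\text{for all }n. \tag{7}$$
On this event,
$$\mathcal K_*\le\mathcal K(A_n)\le(1+2\varepsilon_n)\mathcal K_*\qquad\text{whenever }\varepsilon_n\le1/2. \tag{8}$$
In particular, $\mathcal K(A_n)\to\inf_W\mathcal K(\overline{WA})=\mathcal K_*$, which equals 1 exactly when (5) holds. Step $n$ uses
$$O\Big(Nm^{\omega-1}\log N\,\log\frac{N(n+1)}{\delta}\Big)+\mathrm{poly}\Big(m,\,n,\,\frac1\lambda,\,\log\frac N\delta\Big) \tag{9}$$
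operations.

The proof is in Appendix D. It also shows that $\mathcal K(A_n\,\mathrm{diag}(\sqrt{p_i}))\to1$, whether or not (5) holds. So the limit in [1] is recovered after a fixed rescaling of the columns. We do not claim that the iterates themselves are monotone. Retaining the best iterate so far gives a nonincreasing sequence of condition numbers that still obeys (8).

**Theorem 2:** Under the assumptions of Theorem 1 and on the event (7),
$$\bar\mu_*\le\bar\mu(A_n)\le\bar\mu_*+\frac{2\varepsilon_n}{N-1}. \tag{10}$$
Hence $\bar\mu(A_n)<\bar\mu(A)$ for all large $n$, unless no weighting can lower $\bar\mu(A)$. Under (5), the limit is $\bar\mu_*=\frac{N-m}{m(N-1)}$.

**Corollary 1:** Let $A$ be as in Theorem 1 and let $0<\epsilon<1$. For a suitable $\lambda$, after $n=O(1+\log(1/\epsilon)/\log N)$ steps we have $\mathcal K(A_n)\le(1+\epsilon)\mathcal K_*$ and $\bar\mu(A_n)\le\bar\mu_*+\epsilon$ with probability at least $1-\delta$. The total number of operations is
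$$O\Big(Nm^{\omega-1}\log^2\frac{N}{\epsilon\delta}\Big)+\mathrm{poly}\Big(m,\log\frac N{\epsilon\delta}\Big). \tag{11}$$

Both proofs are in Appendix E. One step of (2) costs $O(Nm^{\omega-1})$. When $N\ge(m\log(2/(\epsilon\delta)))^C$ for a suitable absolute constant $C$, the bound (11) therefore matches the cost of $O(\log^2(N/(\epsilon\delta)))$ such steps.

## IV. EXAMPLES

**Example 1.** Take the columns $e_2,\dots,e_m$ together with $N-m+1$ copies of $e_1/\sqrt{N-m+1}$. This matrix has orthonormal rows. Perturb it slightly so that any $m$ columns are independent, orthonormalize the rows again, and call the result $A$. Then $\mathcal K(A)=1$, and (2) only multiplies $A$ by scalars. As the perturbation tends to zero,
$$\mathcal K(\bar A)\to\sqrt{N-m+1},\qquad\bar\mu(A)\to\frac{(N-m+1)(N-m)}{N(N-1)}.$$
Since (5) holds, the method (6) drives these two quantities to 1 and $\frac{N-m}{m(N-1)}$. The bounds (8) and (10) do not depend on how small the perturbation is.

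**Example 2.** Let $A$ be the binary $2\times5$ matrix with columns $e_1,e_1,e_1,e_2,e_1+e_2$. Condition (5) fails. Here $E_1=\mathrm{span}(e_1)$ and $\Lambda^*=(3,2)$, so the iterates approach $\mathcal K_*=\sqrt{3/2}$ and $\bar\mu_*=2/5$. No weighting attains these values, because the last two columns would both have to become orthogonal to the first.

## V. CONCLUSION

For every sensing matrix with full row rank and no zero column, the method (6) approaches, with high probability, the best normalized condition number and the best average coherence available through weighting. Its rate and its operation count do not depend on the entries of the matrix.

The result is theoretical, and we report no numerical experiments. Each small problem has up to $m^{18}\lambda^{-2}$ columns, apart from logarithmic factors, and we have not tried to lower this exponent. Bit complexity, rounding errors, the amplification of measurement noise and the worst-case mutual coherence are not analyzed here.

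## APPENDIX A. PROOF OF LEMMA 2

*Proof:* Let $M=\overline{WA}$. The sum of the first $\dim E_j$ entries of $\Lambda(M)$ is at least $\langle MM^T,\Pi_{E_j}\rangle$, which is at least the number of columns in $E_j$. By (4), this number is the sum of the first $\dim E_j$ entries of $\Lambda^*$. The partial sums of $\Lambda(M)$ are concave in their length. Those of $\Lambda^*$ are linear between the points $\dim E_j$, and both totals equal $N$. This proves majorization, and the two inequalities follow from (3).

Finally, $\mathcal K_*=1$ means $r=1$. In that case $p_i=m/N$, and (4) gives (5). If $r>1$, then $1/h_1>N/m$, so $E_1$ violates (5). ∎

## APPENDIX B. A MEASURE OF THE ERROR

Fix an iterate with unit columns $u_i$. Below, $G$ is symmetric positive definite, and $H$ is symmetric with $\|H\|\le1$. For a unit vector $u$ and a subspace $E$, put
$$u^G=\frac{Gu}{\|Gu\|},\qquad b_E(u)=\|\Pi_Eu\|^2\,\mathbf 1[u\notin E],$$
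$$\mathrm{var}_u(H)=\|Hu\|^2-(u^THu)^2=\min_{a\in\mathbb R}\|(H-aI)u\|^2 .$$
Define
$$S=\sum p_iu_iu_i^T,\qquad V(H)=\sum p_i\mathrm{var}_{u_i}(H),$$
$$D(G)=\sum p_i\|u_i^G-u_i\|^2,\qquad \beta(E)=\sum p_ib_E(u_i).$$
Our error measure is
$$\Gamma=\max_{\|H\|\le1}\big[\langle S-I,H\rangle-V(H)\big]\ge0 .$$
It is invariant under a common rotation of the columns. We write $S^G$, $V^G$ and $\Gamma^G$ for the same quantities formed from the $u_i^G$. The algorithm never computes any of them.

**Lemma 4:** For $0<t\le1$ and unit vectors $u,v$, the following hold.

(a) $\langle S-I,H\rangle\le\Gamma/t+tV(H)$.

(b) $\|S-I\|_*^2/(4m)\le\Gamma\le2m$.

(c) $V(\Pi_E)\le\beta(E)\le4\Gamma+2(\dim E-p(E))$.

(d) $|v^THv-u^THu|\le\mathrm{var}_u(H)+3\|v-u\|^2$ and $\mathrm{var}_u(H)\le2\,\mathrm{var}_v(H)+8\|v-u\|^2$.

*Proof:* For (a), use $tH$ in the definition of $\Gamma$.

For (b), note that $\Gamma\le\|S-I\|_*\le2m$. The choice $H=t\,\mathrm{sign}(S-I)$ gives $\Gamma\ge t\|S-I\|_*-mt^2$. Take $t=\|S-I\|_*/(2m)$.

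For (c), we have $\mathrm{var}_u(\Pi_E)=\|\Pi_Eu\|^2(1-\|\Pi_Eu\|^2)\le b_E(u)$, which gives the first inequality. By (a) with $t=1/2$,
$$\beta(E)=\langle S-I,\Pi_E\rangle+\dim E-p(E)\le2\Gamma+\tfrac12\beta(E)+\dim E-p(E).$$

For (d), put $H'=H-(u^THu)I$ and $d=v-u$. Then $\|H'\|\le2$, $\|H'u\|^2=\mathrm{var}_u(H)$, and $v^THv-u^THu=2d^TH'u+d^TH'd$. This gives the first bound. The second follows from
$$\sqrt{\mathrm{var}_u(H)}\le\|(H-(v^THv)I)u\|\le\sqrt{\mathrm{var}_v(H)}+2\|d\|.\qquad∎$$

The next lemma says that two iterates with small errors have nearby columns, however ill-conditioned the weighting between them may be.

**Lemma 5:** $D(G)\le48m^2(\Gamma+\Gamma^G)$.

*Proof:* Let $g_1\ge\dots\ge g_m$ be the eigenvalues of $G$, and let $P_k$ project onto the first $k$ eigenvectors. For $k<m$, put $x_k=2\log(g_k/g_{k+1})$ and $\gamma_k=\min\{1,x_k\}$. Then
$$G=g_m\prod_{k<m}e^{x_kP_k/2}.$$
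Define
$$H=\frac1m\sum_{k<m}\gamma_kP_k,\qquad\text{so that }0\preceq H\preceq I.$$

In the eigenbasis, the squared coordinates of a unit vector form a probability distribution. Applying $e^{xP_k/2}$ with $x\ge0$ and normalizing scales the first $k$ probabilities up by a common factor, and the others down by a common factor. It therefore decreases none of the quantities $\|P_lu\|^2$. For a unit vector $u$, set
$$\alpha_k=\|P_ku^G\|^2-\|P_ku\|^2\ge0,\qquad\Delta(u)=(u^G)^THu^G-u^THu=\frac1m\sum_k\gamma_k\alpha_k .$$

Apply the factors of $G$ one at a time. Factor $k$ raises $\|P_ku\|^2$ from some $a$ to some $a'$, with $a'-a\le\alpha_k$. It moves the vector by a squared distance of
$$(\sqrt{a'}-\sqrt a)^2+(\sqrt{1-a}-\sqrt{1-a'})^2 .$$
Since $a'\le e^{x_k}a$ and $1-a\le e^{x_k}(1-a')$, each term is at most $(a'-a)\tanh(x_k/4)\le\gamma_k\alpha_k$. The triangle and Cauchy–Schwarz inequalities give
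$$\|u^G-u\|^2\le2m^2\Delta(u). \tag{12}$$

We can also write $G=g_m\,e^{H/2}\prod_ke^{(x_k-\gamma_k/m)P_k/2}$, where $x_k-\gamma_k/m\ge0$. Let $v_t$ be the normalization of $e^{tH/2}v$ for a unit vector $v$ and $0\le t\le1$. The derivative of $v_t^THv_t$ is $\mathrm{var}_{v_t}(H)$. Between any two values of $t$, each squared coordinate changes by a factor of at most $e$, and hence so does the variance. The other factors of $G$ do not decrease $u^THu$. Applying $e^{H/2}$ first, or applying it last, yields respectively
$$\mathrm{var}_u(H)\le e\,\Delta(u),\qquad\mathrm{var}_{u^G}(H)\le e\,\Delta(u).$$

Let $\Delta=\sum p_i\Delta(u_i)=\langle S^G-I,H\rangle+\langle S-I,-H\rangle$. Lemma 4(a) with $t=1/12$ gives
$$\Delta\le12(\Gamma+\Gamma^G)+\tfrac{2e}{12}\Delta .$$
Thus $\Delta\le24(\Gamma+\Gamma^G)$, and (12) finishes the proof. ∎

## APPENDIX C. CONSTRUCTION OF THE MULTIPLIERS

In this appendix, $\delta$ is the failure probability assigned to the procedure at hand. The notation $\tilde O$ hides powers of $\log(N/(\eta\delta))$. Put $K=8m^2$.

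**Lemma 6:** In $O(Nm^{\omega-1}\log N+\mathrm{poly}(m))\log(2/\delta)$ operations, one can compute $w\in[1/N,1]^N$ such that, with probability at least $1-\delta$,
$$p_i/K\le w_i\le Kp_i\qquad\text{for all }i. \tag{13}$$

*Proof:* Draw columns independently and uniformly. Let $k_i$ be the first time at which $u_i$ lies in the span of the draws, capped at $N$. Put $w_i=k_i/N$. Fix $j$, and consider the columns in $E_j\setminus E_{j-1}$, for which $p_i=h_j\le1$.

At most $m/h_j$ columns lie outside $E_{j-1}$, since each has weight at least $h_j$. So, except with probability $m/K$, none of them occurs among the first $Nh_j/K$ draws. In that case $w_i\ge h_j/K$.

Now suppose that the current span $F$ does not contain $E_j$. By (4), the columns in $E_j\setminus F$ have total weight at least $\dim E_j-\dim(E_j\cap F)\ge1$. There are thus at least $1/h_j$ of them, and drawing one increases $\dim(E_j\cap F)$. In an unlimited sequence of draws, the expected time to span $E_j$ is at most $mNh_j$. By Markov's inequality, $w_i\le Kh_j$ for all the columns considered, except with probability $m/K$.

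A union bound over $j$ proves (13) with probability at least $3/4$. Coordinatewise medians of $O(\log(2/\delta))$ runs raise this to $1-\delta$.

For the cost, only $N$ draws are needed. Test them against the current span in batches of $m$, by matrix multiplication. At most $m$ batches enlarge the span, and these are processed by elimination. Complete the selected draws to a basis and express all columns in it. The numbers $k_i$ are then read off from the nonzero coordinates. ∎

**Lemma 7:** Given $w\in[1/N,1]^N$, one can compute $\sigma_i>0$ with $1\le\Sigma:=\sum\sigma_i=\tilde O(m^{10})$, using $O(Nm^{\omega-1}+\mathrm{poly}(m))\log N\log(N/\delta)$ operations. If (13) holds, then with probability at least $1-\delta$,
$$p_if(u_i)\le\sigma_i\sum_jp_jf(u_j) \tag{14}$$
for all $i$ and all functions $f(u)$ of the forms $\|u^G-u\|^2$, $\mathrm{var}_u(H)$ and $b_E(u)$.

*Proof:* Write $f_G(u)=\|u^G-u\|^2$.

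*Step 1: covering by a sample.* Let $T$ be a finite set of unit vectors. Choose a maximal list of *anchors* in $T$ whose pairwise inner products have absolute value below $1/(2m)$. There are at most $m$ anchors, because the Gram matrix of $m+1$ of them would be diagonally dominant and hence nonsingular.

Assign a unit vector $u$ to the first anchor $b$ with $|u^Tb|\ge1/(2m)$, if there is one. Every member of $T$ is assigned. For each anchor, choose at most $m$ independent members of $T$ assigned to it, such that all members assigned to it are combinations of these with coefficients in $[-2,2]$. Such an approximate barycentric spanner can be found in $\mathrm{poly}(m,|T|)$ operations [26]. Call $u$ *covered* if it has an anchor and is such a combination of that anchor's spanner. All of $T$ is covered.

We claim that every covered $u$ satisfies
$$f_G(u)\le1296\,m^4\sum_{v\in T}f_G(v)\qquad\text{for all }G. \tag{15}$$
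Let $\rho=\max_{v\in T}\|v^G-v\|$. If $\rho>1/(4m)$, then (15) follows from $f_G\le4$. Otherwise, let $b$ be the anchor of $u$, and let $v$ belong to its spanner. Symmetry of $G$ gives
$$\|Gv\|\,(v^G)^Tb=\|Gb\|\,v^Tb^G .$$
Both inner products are within $\rho$ of $v^Tb$, and $|v^Tb|\ge1/(2m)$. Hence $\big|\|Gv\|/\|Gb\|-1\big|\le8m\rho$, and so $\big\|Gv/\|Gb\|-v\big\|\le9m\rho$. By linearity, $\big\|Gu/\|Gb\|-u\big\|\le18m^2\rho$. Normalizing at most doubles this distance, which proves (15).

*Step 2: a sample covers half of the mass.* Let $T$ consist of $n_0$ independent draws from any distribution on unit vectors. The covered region is determined by at most $s=m+m^2$ of the draws, whose positions can be specified in at most $(n_0+1)^s$ ways. Fix a specification and the draws it names. If the region they define has probability below $1/2$, then all other draws fall in it with probability at most $2^{-(n_0-s)}$. So for a suitable $n_0=O(m^2\log m)$, the covered region has mass at least $1/2$ with probability at least $1/2$.

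*Step 3: the procedure.* A *run* starts with the set $R$ of all columns and has at most $J=O(\log N)$ rounds. In a round, draw $T$ from $R$ with probabilities proportional to $w$, and remove the covered columns from $R$. Give each removed column the value
$$10368\,m^4Jn_0\,\frac{w_i}{w(R)},$$
where $w(R)$ is the total weight at the start of the round. The values in one run sum to $O(m^4J^2n_0)$. Testing all columns in a round costs $O(Nm^{\omega-1})+\mathrm{poly}(m)$, since each is tested against only one spanner.

By Step 2, the expectation of $w(R)$ shrinks by a factor $3/4$ in each round. Since $1/N\le w_i\le1$, a suitable $J$ leaves $R$ empty with probability at least $3/4$. Discard the run if $R$ is not empty.

Fix $i$, and let
$$\sigma_i^\circ=\sup_G\frac{w_if_G(u_i)}{\sum_jw_jf_G(u_j)},$$
with $0/0$ read as $0$. Fix a $G$ attaining at least half of this supremum. By Markov's inequality and a union bound, with probability at least $3/4$ every round satisfies
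$$\sum_{v\in T}f_G(v)\le\frac{4Jn_0}{w(R)}\sum_jw_jf_G(u_j).$$
By (15), a run therefore gives column $i$ a value of at least $\sigma_i^\circ$ with probability at least $1/2$.

Add the values from $O(\log(N/\delta))$ independent runs, multiply by $2K^2$, and add $1/N$. This defines $\sigma_i$, and $\Sigma=\tilde O(m^{10})$. With probability at least $1-\delta$, we have $\sigma_i\ge2K^2\sigma_i^\circ$ for all $i$. By (13), inequality (14) then holds for every $f_G$, even with $\sigma_i/2$ in place of $\sigma_i$.

*Step 4: limits.* As $t\downarrow0$, we have $t^{-2}f_{I+tH}(u)\to\mathrm{var}_u(H)$. For $G_t=I-(1-t)\Pi_E$, the value $f_{G_t}(u)$ is $0$ if $u\in E$, and otherwise tends to $2-2\sqrt{1-\|\Pi_Eu\|^2}$. Hence
$$b_E(u)\le\lim_{t\downarrow0}f_{G_t}(u)\le2b_E(u). \tag{16}$$
This proves (14) for the other two families. ∎

**Lemma 8:** Given $w\in[1/N,1]^N$ and $0<\eta\le1/6$, one can compute $\xi\ge0$ with $\tilde O(m^{14}\eta^{-2})$ nonzero entries and
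$$\sum\xi_iu_iu_i^T=\sum u_iu_i^T. \tag{17}$$
The cost is $O(Nm^{\omega-1}\log N\log(N/\delta))+\mathrm{poly}(m,1/\eta,\log(N/\delta))$. If (13) holds, then with probability at least $1-\delta$, simultaneously for all $G$ and $H$,
$$\Big|\sum_i(\xi_i-1)\,p_i\,(u_i^G)^THu_i^G\Big|\le\eta\big(D(G)+V(H)+4m\Gamma\big). \tag{18}$$

*Proof:* Compute $\sigma$ by Lemma 7 with failure probability $\delta/2$. For a large constant $C$, put
$$\zeta=\frac{\eta^2}{Cm^2\log(N\Sigma/(\eta\delta))}.$$

*Step 1: rounding.* Start from $\xi=\mathbf 1$. Leave the columns with $\sigma_i>\zeta/2$ unchanged. Pack the others into at most $2\Sigma/\zeta+1$ blocks, each with $\sigma$-sum at most $\zeta$. Attach to column $i$ the vector $\phi_i=(u_iu_i^T,\sigma_i)$, which lies in a space of dimension $d=m(m+1)/2+1$.

Treat the blocks independently. While a block has at least $4d$ nonzero multipliers, split its support into $2d$ groups of nearly equal size, and form the sums $\sum\xi_i\phi_i$ over the groups. As long as more than $d$ groups survive, their sums satisfy a linear relation. Its coefficients have both signs, because $\sigma_i>0$. Move the scale factors of the groups along this relation, in one direction or the other, until one factor vanishes. Choose the direction at random so that the move has mean zero.

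When at most $d$ groups survive, the support has shrunk to at most $3/4$ of its size, and we split again. The supports decrease geometrically, so all group sums together cost $O(Nm^{\omega-1})$, plus $\mathrm{poly}(m)\log N$ per block.

At the end, $\mathbb E\xi_i=1$, and each block retains its sum $\sum\xi_i\phi_i$. This gives (17). The support has size $O(m^2\Sigma/\zeta)=\tilde O(m^{14}\eta^{-2})$.

*Step 2: removing a quadratic term.* Assume now that (14) holds. Write $\Pi_j=\Pi_{E_j}$ and
$$Y(H)=h_rH-\sum_{j<r}(h_{j+1}-h_j)\Pi_jH\Pi_j .$$
Since $p_i=h_r-\sum_{j<r}(h_{j+1}-h_j)\mathbf 1[u_i\in E_j]$,
$$p_iu_i^THu_i-u_i^TY(H)u_i=\sum_{j<r}(h_{j+1}-h_j)\,\mathbf 1[u_i\notin E_j]\,u_i^T\Pi_jH\Pi_ju_i .$$
If $u_i\notin E_j$, then $p_i\ge h_{j+1}$. So the right side has absolute value at most $p_i\sum_{j<r}b_{E_j}(u_i)$. Put
$$X_i=p_i(u_i^G)^THu_i^G-u_i^TY(H)u_i,$$
$$F_i=p_i\Big(f_G(u_i)+\mathrm{var}_{u_i}(H)+\sum_{j<r}b_{E_j}(u_i)\Big).$$
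Lemma 4(d) gives $|X_i|\le3F_i$, and (14) gives $F_i\le\sigma_i\sum_kF_k$. Lemma 4(c) and (4) give
$$\sum_kF_k\le D(G)+V(H)+4m\Gamma .$$

By (17), the left side of (18) equals $|\sum(\xi_i-1)X_i|$. It is zero if $\sum F_k=0$. Otherwise put $x_i=X_i/\nu$ with $\nu=3\sum F_k$. Then $|x_i|\le\sigma_i$ and $\sum|x_i|\le1$. It suffices to prove that $|\sum(\xi_i-1)x_i|\le\eta/3$ for all such vectors $x$.

*Step 3: uniform concentration.* Fix $x$. The block sums $Z=\sum\xi_ix_i$ are independent. They satisfy $|Z|\le\zeta$, because each block retains its $\sigma$-sum. Their variances add up to at most $\zeta\sum\mathbb E|Z|\le\zeta$. Bernstein's inequality gives
$$\Pr\Big(\big|\textstyle\sum(\xi_i-1)x_i\big|>\eta/6\Big)\le2e^{-\eta^2/(100\zeta)}. \tag{19}$$

Let $\rho=\eta/(12\Sigma)$. Classify the vectors $x$ by the signs of $x_i-k\rho\sigma_i$, for all $i$ and all integers $|k|\le\lceil1/\rho\rceil$. After multiplication by $\nu\,u_i^TG^2u_i>0$, these expressions are polynomials of degree at most 3 in the $m(m+1)+1$ variables $(G,H,\nu)$.

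A family of $M$ real polynomials of bounded degree in $q\le M$ variables has at most $(O(M/q))^q$ sign vectors, zero signs included [27]. There are therefore at most $(N\Sigma/\eta)^{O(m^2)}$ classes, and they do not depend on $\xi$. For large $C$, (19) and a union bound show that, with probability at least $1-\delta/2$, a fixed representative of every class has error at most $\eta/6$.

Two vectors in the same class differ by at most $\rho\sigma_i$ in coordinate $i$. Their errors thus differ by at most $\rho\sum(\xi_i+1)\sigma_i=\eta/6$. This proves (18). ∎

## APPENDIX D. PROOF OF THEOREM 1

*Proof:* The failure probabilities in the method sum to $\delta$. So, with probability at least $1-\delta$, (13) holds and (18) holds at every step. We work on this event and first analyze one step. Put $\hat p_i=\xi_ip_i$, and extend $\tilde p$ and $\ell$ by zero to the discarded columns.

*Step 1: $\hat p$ nearly satisfies (4).* Apply (18) with $H=\Pi_E$ and $G=G_t$, and let $t\downarrow0$. Then $(u^G)^THu^G\to\mathbf 1[u\in E]$. By (16) and Lemma 4(c),
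$$|\hat p(E)-p(E)|\le\eta\big(3\beta(E)+4m\Gamma\big)\le16m\eta\Gamma+6\eta(\dim E-p(E)).$$
Put $\alpha=16m\eta\Gamma$. Since $6\eta\le1$,
$$\hat p(E)\le\dim E+\alpha\ \text{ for all }E,\qquad|\hat p(E_j)-\dim E_j|\le\alpha\ \text{ for all }j. \tag{20}$$

*Step 2: $\tilde p$ is close to $\hat p$.* Fix $j\ge1$. Let $F$ be the largest subspace in the chain of the small problem on which $\tilde p_i/\xi_i<h_j$; it may be $\{0\}$. Let $I_j$ index the kept columns in $F\setminus E_{j-1}$. On $I_j$ we have $\hat p_i>\tilde p_i$. Conversely, every column in $E_j\setminus E_{j-1}$ with $\hat p_i>\tilde p_i$ has its index in $I_j$.

By (4) for the small problem, and by (20),
$$\sum_{I_j}\tilde p_i\ge\dim F-\dim(F\cap E_{j-1}),$$
$$\sum_{I_j}\hat p_i\le\hat p(F+E_{j-1})-\hat p(E_{j-1})\le\dim(F+E_{j-1})-\dim E_{j-1}+2\alpha .$$
The two differences of dimensions are equal. Summing over $j$ gives $\sum_i(\hat p_i-\tilde p_i)_+\le2m\alpha$. The totals of $\hat p$ and $\tilde p$ differ by at most $\alpha$. Therefore
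$$\|\hat p-\tilde p\|_1\le5m\alpha=80m^2\eta\Gamma. \tag{21}$$

*Step 3: contraction.* Let $G=(\sum z_iu_iu_i^T)^{-1/2}$. Then $L_n=QG$ for an orthogonal $Q$, so the error of the next iterate is $\Gamma^G$. By the definition of $\ell$, we have $\sum\ell_iu_i^G(u_i^G)^T=I$. From (18), (21) and Lemma 3,
$$\langle S^G-I,H\rangle=\sum_i(p_i-\ell_i)(u_i^G)^THu_i^G\le\eta\big(D(G)+V(H)\big)+84m^2\eta\Gamma+\theta .$$
Lemma 4(d) gives $V(H)\le2V^G(H)+8D(G)$. Subtract $V^G(H)$, maximize over $H$, and apply Lemma 5:
$$\Gamma^G\le9\eta D(G)+84m^2\eta\Gamma+\theta\le432m^2\eta\,\Gamma^G+516m^2\eta\,\Gamma+\theta .$$
Since $m^2\eta=\lambda/2400$, it follows that
$$\Gamma^G\le\tfrac\lambda2\Gamma+2\theta .$$
Let $\Gamma_n$ be the error of $A_n$. We have $\Gamma_0\le2m$ and $\theta=\lambda^{n+1}/2$, so induction gives $\Gamma_n\le2m\lambda^n$. By Lemma 4(b), the matrix $S$ of the $n$th iterate satisfies
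$$\tau_n:=\|S-I\|_*\le3m\lambda^{n/2}. \tag{22}$$
This also proves $\mathcal K(A_n\,\mathrm{diag}(\sqrt{p_i}))\to1$.

*Step 4: the spectrum.* Let $M_j=\sum_{u_i\in E_j}p_iu_iu_i^T$ and $\Pi_j=\Pi_{E_j}$. The matrix $\Pi_jS\Pi_j-M_j$ is positive semidefinite. By (4), its trace is $\langle S-I,\Pi_j\rangle\le\tau_n$. Also $\|\Pi_jS\Pi_j-\Pi_j\|_*\le\tau_n$. Hence $\|M_j-\Pi_j\|_*\le2\tau_n$.

Put $s_j=1/h_j$ and $s_{r+1}=0$. Then
$$A_nA_n^T=\sum_j(s_j-s_{j+1})M_j,$$
while $\sum_j(s_j-s_{j+1})\Pi_j$ has spectrum $\Lambda^*$. These two matrices differ by at most $2s_1\tau_n\le2N\tau_n\le\varepsilon_n$ in trace norm. The $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most their trace-norm distance. This proves (7).

Every entry of $\Lambda^*$ is at least 1. For $\varepsilon_n\le1/2$, it follows that
$$\mathcal K(A_n)\le\mathcal K_*\sqrt{\frac{1+\varepsilon_n}{1-\varepsilon_n}}\le(1+2\varepsilon_n)\mathcal K_* .$$
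The lower bound in (8) and the characterization of $\mathcal K_*=1$ are Lemma 2.

*Step 5: the cost.* The multipliers cost as stated in Lemma 8. By Lemmas 1 and 3, the small problem costs a polynomial in its number of columns and in $\log(1/\theta)$. The update (6) costs $O(Nm^{\omega-1})+\mathrm{poly}(m)$. The single use of Lemma 6 fits within the bound for step $0$. This proves (9). ∎

## APPENDIX E. PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2:* All entries of $\Lambda(A_n)$ and $\Lambda^*$ lie in $[0,N]$. So (7) gives $\|\Lambda(A_n)\|^2-\|\Lambda^*\|^2\le2N\varepsilon_n$, and (10) follows from (3) and Lemma 2. If some weighting lowers $\bar\mu(A)$, then $\bar\mu(A)>\bar\mu_*$, and hence $\bar\mu(A_n)<\bar\mu(A)$ for large $n$. Under (5), every entry of $\Lambda^*$ equals $N/m$, which gives the stated limit. ∎

*Proof of Corollary 1:* Take $\lambda=\min\{1/2,N^{-\gamma}\}$. Choose the absolute constant $\gamma>0$ so small that the power of $1/\lambda$ in (9) is $O(\sqrt N)$. Then $2\varepsilon_n\le\epsilon$ for some $n=O(1+\log(1/\epsilon)/\log N)$, and (8) and (10) give the required accuracy. The first terms of (9) sum to the first term of (11). The second terms sum to $O(\sqrt N\,P)=O(N+P^2)$, where $P=\mathrm{poly}(m,\log(N/(\epsilon\delta)))$. ∎
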